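\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TF}{T_{\mathrm{FLRT}}}

\title{\bf A Short Proof of Asymptotic Normality for a $k$-sample Test of Mean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood ratio-type statistic for comparing the mean functions of $k$ heteroscedastic populations is asymptotically normal when the number of basis scores grows slowly with the sample size. This theorem of Xu, Wood and Yang was obtained from the martingale central limit theorem and a perturbation analysis of an estimated projection matrix. We give an elementary proof that needs neither. The statistic is the minimum of a weighted sum of squares, so a small relative error in the weights causes no larger a relative error in the statistic. With the true weights, Lindeberg's replacement argument applies with a constant free of the dimension, provided that the test function has compact support. The proof uses only fourth moments, allows dependence among the standardised scores and admits faster growth of the dimension. Validity of the bootstrap follows by applying the same theorem to the empirical distributions.
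\end{abstract}

\noindent{\it Keywords:} Bootstrap; Functional data; Increasing dimension; Lindeberg's method; Local alternatives.

\section{Introduction}

\subsection{Statement of the problem}

Suppose that curves are sampled from $k\ge2$ populations, whose covariance functions may differ, and that we want to know whether the populations share a mean function. \citet{XWY} represent each curve by its first $p$ scores in a fixed orthonormal basis and compare the group means through a statistic $\TF$ weighted by the inverse sample covariance matrices. Their main result (Theorem~1 of that article) says that, if $p\to\infty$ slowly enough, then
\[
\frac{\TF-p(k-1)-\delta}{\sqrt{2p(k-1)}}\xrightarrow{d}N(0,1)
\]
under the null hypothesis and under local alternatives, where $\delta$ is a noncentrality parameter. The purpose of this article is to give a short, self-contained proof of that result.

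\subsection{Approaches to the limit theorem}

There are two tasks: to remove the estimated covariances, and to find the limit of the quadratic form that remains.

\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Estimated covariances.} The original proof compares a projection matrix with its sample version block by block, using two Neumann series and a perturbation bound for matrix square roots. We compare two least squares criteria and take their minima. The estimated projection never appears.

\item \emph{The quadratic form.} The original proof constructs a martingale, computes the mean and bounds the variance of its conditional variance, and then bounds the fourth moments of its increments. We use one property of the standardised quadratic form $q$: its gradient is bounded wherever $q$ is bounded, uniformly in $p$. Hence $h\circ q$ has bounded third derivatives for every smooth $h$ of compact support, and Lindeberg's proof of the scalar central limit theorem applies as it stands.
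\end{enumerate}

\subsection{Literature Review}

For fixed $p$ the statistic is, up to the divisor in the sample covariances, that of \citet{James}. Its interpretation as a weighted residual sum of squares is classical; see \citet{Johansen}. \citet{Fremdt} study a two-sample functional test with a growing number of principal components.

Martingale proofs of asymptotic normality for the squared norm of a sample mean in increasing dimension are given by \citet{Portnoy} and \citet{PS}. Replacing an estimated weight matrix by its population value is a familiar step in this area; see \citet{HMV} and \citet{Pouzo}. For the one-sample Hotelling statistic with independent and identically distributed entries, \citet{LPZ} reach dimensions proportional to the sample size by a much finer analysis.

The replacement method is due to \citet{Lindeberg}, and its use with smooth functions of a Hilbert space norm goes back at least to \citet{KK}. The work closest to our second step is that of \citet{XZW} and \citet{Pouzo}, who apply the method to squared norms in growing dimension. They allow general covariance matrices, and their remainders involve higher moments of inner products, which must then be estimated. In the present problem the covariance is a projection, and compact support makes those estimates unnecessary. One could also invoke the Berry--Esseen theorem for convex sets \citep{Raic}, as \citet{XWY} do for the bootstrap, but that theorem is far deeper than the problem requires.

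\subsection{Our contributions}

The tools used here are classical. What we add is the observation that, in the forms (a) and (b), they suffice for the whole theorem.

\begin{enumerate}[label=(\textbf{C\arabic*})]
\item \textbf{An elementary proof.} It rests on two short lemmas. The only central limit theorem that we quote is the one for a chi-square variable with many degrees of freedom.

\item \textbf{Weaker assumptions.} We do not use eighth moments, independence of the standardised scores or comparable group sizes, and the growth condition on $p$ is relaxed.

\item \textbf{No separate bootstrap theory.} Since dependent scores are allowed, the theorem applies to the resampling distribution itself.
\end{enumerate}

\subsection{Structure of the article}

Section~2 gives the setting and the results. Section~3 states the two lemmas and deduces the theorems from them, and Section~4 is a brief discussion. Both lemmas are proved in full in Section~5.

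\section{Hypothesis test for $k$ samples}

We formulate the results for arrays of random vectors, which covers both the observed scores and their resamples.

\subsection{Preliminaries}\label{sec:prelim}

Fix $k\ge2$. Let $y_{ji}\in\R^p$, for $1\le j\le k$ and $1\le i\le n_j$, be independent. Within group $j$ they have a common law, with mean $\mu_j$ and positive definite covariance matrix $\Sigma_j$. Limits are taken along any sequence of such models with $n=\sum_jn_j\to\infty$; the dimension and the laws may change along the sequence. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Put
\begin{equation}\label{eq:M}
z_{ji}=\Sigma_j^{-1/2}(y_{ji}-\mu_j),\qquad
M=\max_j\E\|z_{j1}\|^4,\qquad N=\min_jn_j,\qquad
\eta=\frac{M^{3/4}}{\sqrt N}.
\end{equation}
Since $\E\|z_{j1}\|^2=p$, we always have $M\ge p^2$.

In the functional case, $y_{ji}=(\langle X_{ji},b_l\rangle)_{l=1}^p$, where the $X_{ji}$ are random elements of $L^2[0,1]$ and $\{b_l\}$ is an orthonormal basis. We then suppose that, for a constant $\kappa$ not depending on $n$,
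\begin{equation}\label{eq:kappa}
\max_j\E\|X_{j1}-\E X_{j1}\|_{L^2}^4\le\kappa .
\end{equation}
This follows from the standing assumption of \citet{XWY} that the populations have finite eighth moments, and it is unaffected by shifts of the means under local alternatives. (If the centred populations also vary with $n$, their moment assumption is understood to hold uniformly in $n$, as in their proof.)

\subsection{A likelihood ratio test statistic}

Let $\bar y_j$ be the sample mean of group $j$, and let $\hat\Sigma_j=n_j^{-1}\sum_i(y_{ji}-\bar y_j)(y_{ji}-\bar y_j)^\top$. The statistic is
\begin{equation}\label{eq:T}
\TF=\sum_{j=1}^kn_j(\bar y_j-\hat\mu)^\top\hat\Sigma_j^{-1}(\bar y_j-\hat\mu),\qquad
\hat\mu=\Bigl(\sum_{j=1}^kn_j\hat\Sigma_j^{-1}\Bigr)^{-1}\sum_{j=1}^kn_j\hat\Sigma_j^{-1}\bar y_j .
\end{equation}
We set $\TF=0$ if some $\hat\Sigma_j$ is singular; the probability of this will be shown to vanish.

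Define the $pk\times p$ matrix $A$ and the vectors $v,v_d\in\R^{pk}$ by their $j$th blocks, which are
\[
\sqrt{n_j}\,\Sigma_j^{-1/2},\qquad
\sqrt{n_j}\,\Sigma_j^{-1/2}(\mu_1-\mu_j),\qquad
\Sigma_j^{-1/2}(\mu_1-\mu_j),
\]
respectively. Set
\[
Q=I_{pk}-A(A^\top A)^{-1}A^\top,\qquad r=p(k-1),\qquad \delta=v^\top Qv .
\]
Thus $Q$ is an orthogonal projection of rank $r$, and $\delta=0$ when the means are equal. Part~(ii) of the following result is Theorem~1 of \citet{XWY}, without its requirement that the entries of $z_{ji}$ be independent.

\begin{theorem}\label{thm:main}
Let $p\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\eta\to0$ and $\delta=o(p)$, then
\begin{equation}\label{eq:clt}
W=\frac{\TF-p(k-1)-v^\top Qv}{\sqrt{2p(k-1)}}\xrightarrow{d}N(0,1).
\end{equation}
\item Consider functional data satisfying \eqref{eq:kappa}, and let $\lambda=\min_j\lambda_{\min}(\Sigma_j)$. The hypotheses of (i), and therefore \eqref{eq:clt}, hold if
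\begin{equation}\label{eq:xwy}
n_j/n\to c_j>0\quad(1\le j\le k),\qquad \lambda^{-2}p=o(\sqrt n),\qquad \|v_d\|^2=o(p/n).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of (ii) shows that $\lambda^{-3}=o(N)$ already gives $\eta\to0$, whereas \eqref{eq:xwy} asks for $p^2\lambda^{-4}=o(n)$. If the entries of $z_{ji}$ have uniformly bounded fourth moments, then $M=O(p^2)$, so $p^3=o(N)$ is enough whatever the eigenvalues. By comparison, bounded traces give $\lambda=O(1/p)$, so \eqref{eq:xwy} forces $p^6=o(n)$.
\end{remark}

Let $\Phi$ be the standard normal distribution function and, for $0<\alpha<1$, let $\xi_\alpha=\Phi^{-1}(1-\alpha)$. The identity $(\TF-r)/\sqrt{2r}=W+\delta/\sqrt{2r}$ gives the power formula of \citet{XWY} under the weaker hypotheses.

\begin{corollary}\label{cor:power}
In the setting of Theorem~\ref{thm:main}(i), suppose that $\delta/\sqrt{2r}\to s\in[0,\infty]$. Then $\PP(\TF\ge r+\xi_\alpha\sqrt{2r})\to\Phi(s-\xi_\alpha)$, where $\Phi(\infty)=1$.
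\end{corollary}

\subsection{Bootstrap}

For $m=(m_1,\dots,m_k)\in(\R^p)^k$, define
\begin{equation}\label{eq:D}
D(m)=\min_{a\in\R^p}\sum_{j=1}^kn_j(m_j-a)^\top\Sigma_j^{-1}(m_j-a).
\end{equation}
We shall see in \eqref{eq:ident} that $D(\mu)=\delta$ for $\mu=(\mu_1,\dots,\mu_k)$. Given a nonrandom $m$, draw $n_j$ vectors with replacement from $\{y_{ji}-\bar y_j+m_j\}_{i=1}^{n_j}$, independently for each $j$. Let $\TF^*$ be the statistic \eqref{eq:T} computed from these draws, and let $\PP^*$ denote probability given the data. The usual centred bootstrap is the case $m=0$.

\begin{theorem}\label{thm:boot}
Suppose that $p\to\infty$, $\eta\to0$ and $D(m)=o(p)$. Then $W^*=\{\TF^*-r-D(m)\}/\sqrt{2r}$ satisfies
\[
\sup_{x\in\R}\bigl|\PP^*(W^*\le x)-\Phi(x)\bigr|\to0\quad\text{in probability}.
\]
In particular, $W^*\xrightarrow{d}N(0,1)$ unconditionally.
\end{theorem}

\begin{remark}
Theorem~2 of \citet{XWY} centres $\TF^*$ at $r+\delta$, which is the case $m=\mu$ above. Their algorithm uses $m=0$, for which the centre is $r$. The two centres are interchangeable exactly when $\delta=o(\sqrt p)$, and in particular under the null hypothesis.
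\end{remark}

For $m=0$, Theorem~\ref{thm:boot} shows that the bootstrap $p$-value $\PP^*(\TF^*\ge\TF)$ equals $1-\Phi(W+\delta/\sqrt{2r})+o_p(1)$. Together with Theorem~\ref{thm:main}, this gives the size and local power of the bootstrap test.

\begin{corollary}
In the setting of Corollary~\ref{cor:power}, the centred bootstrap $p$-value is less than $\alpha$ with probability tending to $\Phi(s-\xi_\alpha)$.
\end{corollary}

\section{Proofs of Theorems}

Define $\hat D(m)$ as in \eqref{eq:D}, with $\hat\Sigma_j$ in place of $\Sigma_j$. For $m=\bar y=(\bar y_1,\dots,\bar y_k)$ the normal equations give the minimiser $a=\hat\mu$, so
\[
\TF=\hat D(\bar y).
\]
Let $w(m)\in\R^{pk}$ have blocks $\sqrt{n_j}\,\Sigma_j^{-1/2}m_j$. Then $D(m)=\min_a\|w(m)-Aa\|^2=\|Qw(m)\|^2$. Let $S\in\R^{pk}$ have blocks $n_j^{-1/2}\sum_iz_{ji}$, so that $\E S=0$ and $\operatorname{Cov}(S)=I_{pk}$. Since $w(\mu)=A\mu_1-v$, $w(\bar y)=w(\mu)+S$ and $QA=0$, we have
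\begin{equation}\label{eq:ident}
D(\mu)=\delta,\qquad D(\bar y)=\|Q(S-v)\|^2,\qquad \E D(\bar y)=r+\delta .
\end{equation}
The version of $W$ with known covariances is therefore $q(S)$, where
\[
q(x)=\frac{\|Q(x-v)\|^2-r-\delta}{\sqrt{2r}},\qquad x\in\R^{pk}.
\]

\subsection{Main Lemmas}

The first lemma removes the estimated covariances, and the second replaces $S$ by a Gaussian vector $G\sim N(0,I_{pk})$.

\begin{lemma}\label{lem:cov}
Let $\varepsilon=\max_j\|\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}-I_p\|$. Then $\E\varepsilon\le2k\eta/\sqrt p$. On the event $\{\varepsilon\le1/2\}$, every $\hat\Sigma_j$ is invertible,
\begin{equation}\label{eq:order}
(1-2\varepsilon)\Sigma_j^{-1}\preceq\hat\Sigma_j^{-1}\preceq(1+2\varepsilon)\Sigma_j^{-1}
\end{equation}
as quadratic forms, and $|\hat D(m)-D(m)|\le2\varepsilon D(m)$ for all $m$.
\end{lemma}

\begin{lemma}\label{lem:swap}
Suppose that $\delta\le r$, and let $h\in C^3(\R)$ have compact support. Then
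\[
|\E h(q(S))-\E h(q(G))|\le kC_h\eta,
\]
where $C_h$ depends only on $h$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Write
\[
q(G)=\frac{\|QG\|^2-r}{\sqrt{2r}}-\frac{2v^\top QG}{\sqrt{2r}} .
\]
The first term converges in distribution to $N(0,1)$, because $\|QG\|^2\sim\chi^2_r$ and $r\to\infty$. The second has mean zero and variance $2\delta/r\to0$. Hence $q(G)\xrightarrow{d}N(0,1)$. Compactly supported smooth functions determine convergence in distribution to a probability law, so Lemma~\ref{lem:swap} gives $q(S)\xrightarrow{d}N(0,1)$.

By Markov's inequality, Lemma~\ref{lem:cov} and \eqref{eq:ident}, we have $\varepsilon=O_p(\eta/\sqrt p)$ and $D(\bar y)=O_p(p)$. Thus $\PP(\varepsilon\le1/2)\to1$, and on this event
\[
|W-q(S)|=\frac{|\hat D(\bar y)-D(\bar y)|}{\sqrt{2r}}
\le\frac{2\varepsilon D(\bar y)}{\sqrt{2r}}=O_p(\eta)=o_p(1).
\]
This proves \eqref{eq:clt}.

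(ii) Bessel's inequality gives $\|z_{j1}\|^2\le\lambda^{-1}\|X_{j1}-\E X_{j1}\|_{L^2}^2$, so $M\le\kappa\lambda^{-2}=o(\sqrt n)$. Since $N/n\to\min_jc_j>0$, it follows that $\eta\to0$. Also $\delta\le\|v\|^2\le n\|v_d\|^2=o(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
We work on the event $\{\varepsilon\le1/2\}$, whose probability tends to one. Given the data, the resamples follow the model of Section~\ref{sec:prelim} with means $m_j$ and covariances $\hat\Sigma_j$. By \eqref{eq:ident}, applied to that model, its noncentrality parameter is $\hat D(m)$. By \eqref{eq:order}, its moment parameter satisfies
\[
\hat M=\max_j\frac1{n_j}\sum_{i=1}^{n_j}\|\hat\Sigma_j^{-1/2}(y_{ji}-\bar y_j)\|^4
\le4\sum_{j=1}^k\frac1{n_j}\sum_{i=1}^{n_j}\|z_{ji}-\bar z_j\|^4,
\]
where $\bar z_j=n_j^{-1}\sum_iz_{ji}$. Minkowski's inequality gives $\E\|z_{ji}-\bar z_j\|^4\le16M$, so $\hat M=O_p(M)$. This and Lemma~\ref{lem:cov} show that the three quantities
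\[
\varepsilon,\qquad \hat M^{3/4}/\sqrt N,\qquad |\hat D(m)-D(m)|/\sqrt p
\]
tend to zero in probability.

Realise all the data on one probability space. Every subsequence has a further subsequence along which these three quantities tend to zero almost surely. Along it, for almost every realisation of the data, Theorem~\ref{thm:main}(i) applies to the resamples, and $\hat D(m)$ may be replaced by $D(m)$ in the centring. Thus $\PP^*(W^*\le x)\to\Phi(x)$, uniformly in $x$ because $\Phi$ is continuous. As the first subsequence was arbitrary, the convergence holds in probability along the whole sequence. The unconditional statement follows by bounded convergence.
\end{proof}

\section{Discussion}

A single quantity, $\eta$, controls both the estimation of the covariances and the Gaussian approximation. It is unchanged by a common invertible linear transformation of the scores, as is $\TF$. The eigenvalues, and the functional origin of the data, enter only through the bound $M\le\kappa\lambda^{-2}$. We make no claim that the condition $\eta\to0$ is necessary. It implies $p^3=o(N)$, and larger dimensions would call for finer estimates than those in Lemmas~\ref{lem:cov} and~\ref{lem:swap}.

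\begin{thebibliography}{99}

\bibitem[Fremdt et al.(2014)]{Fremdt}
Fremdt, S., Horv\'ath, L., Kokoszka, P. and Steinebach, J. G. (2014). Functional data analysis with increasing number of projections. \emph{J. Multivariate Anal.} 124, 313--332.

\bibitem[Hjort et al.(2009)]{HMV}
Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.

\bibitem[James(1954)]{James}
James, G. S. (1954). Tests of linear hypotheses in univariate and multivariate analysis when the ratios of the population variances are unknown. \emph{Biometrika} 41, 19--43.

\bibitem[Johansen(1980)]{Johansen}
Johansen, S. (1980). The Welch--James approximation to the distribution of the residual sum of squares in a weighted linear regression. \emph{Biometrika} 67, 85--92.

\bibitem[Kuelbs and Kurtz(1974)]{KK}
Kuelbs, J. and Kurtz, T. (1974). Berry--Esseen estimates in Hilbert space and an application to the law of the iterated logarithm. \emph{Ann. Probab.} 2, 387--407.

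\bibitem[Li et al.(2026)]{LPZ}
Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

\bibitem[Lindeberg(1922)]{Lindeberg}
Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.

\bibitem[Peng and Schick(2018)]{PS}
Peng, H. and Schick, A. (2018). Asymptotic normality of quadratic forms with random vectors of increasing dimension. \emph{J. Multivariate Anal.} 164, 22--39.

\bibitem[Portnoy(1988)]{Portnoy}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.

\bibitem[Pouzo(2015)]{Pouzo}
Pouzo, D. (2015). Bootstrap consistency for quadratic forms of sample averages with increasing dimension. \emph{Electron. J. Stat.} 9, 3046--3097.

\bibitem[Rai\v{c}(2019)]{Raic}
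Rai\v{c}, M. (2019). A multivariate Berry--Esseen theorem with explicit constants. \emph{Bernoulli} 25, 2824--2853.

\bibitem[Xu, Wood and Yang(2025)]{XWY}
Xu, C., Wood, A. T. A. and Yang, Y. (2025). Equivalence test for mean functions from multi-population functional data. arXiv:2509.24242.

\bibitem[Xu, Zhang and Wu(2014)]{XZW}
Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

\end{thebibliography}

\section{Supplementary Materials: Proofs of Main Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Put $R_j=\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}$ and $\bar z_j=n_j^{-1}\sum_iz_{ji}$. Then
\[
R_j-I_p=\frac1{n_j}\sum_{i=1}^{n_j}(z_{ji}z_{ji}^\top-I_p)-\bar z_j\bar z_j^\top .
\]
The first term is an average of independent centred matrices, so its expected squared Frobenius norm is $(\E\|z_{j1}\|^4-p)/n_j\le M/N$. The second has expected norm $\E\|\bar z_j\|^2=p/n_j\le\sqrt{M/N}$. Summing over $j$ and using $\sqrt p\le M^{1/4}$, we get
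\[
\E\varepsilon\le2k\sqrt{M/N}\le2k\eta/\sqrt p .
\]
If $\varepsilon\le1/2$, the eigenvalues of $R_j$ lie in $[1-\varepsilon,1+\varepsilon]$, so those of $R_j^{-1}$ lie in $[1-2\varepsilon,1+2\varepsilon]$. This gives \eqref{eq:order}. For every $a$, the sum minimised in $\hat D(m)$ therefore lies between $1-2\varepsilon$ and $1+2\varepsilon$ times the sum minimised in $D(m)$. Taking minima over $a$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Fix $x\in\R^{pk}$ and a unit vector $u$. The function $\varphi(t)=q(x+tu)$ is a polynomial of degree at most two, with $0\le\varphi''\le2$ and, because $\delta\le r$,
\[
\varphi'(t)^2\le\frac2r\,\|Q(x+tu-v)\|^2
=\frac2r\bigl\{r+\delta+\sqrt{2r}\,\varphi(t)\bigr\}\le4+3|\varphi(t)| .
\]
The derivative
\[
(h\circ\varphi)'''=h'''(\varphi)(\varphi')^3+3h''(\varphi)\varphi'\varphi''
\]
vanishes unless $\varphi(t)$ lies in the compact support of $h$. It is therefore bounded in absolute value by a constant $C_h$ depending only on $h$. The first two derivatives are bounded for the same reason. By Taylor's theorem, $F=h\circ q$ satisfies
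\begin{equation}\label{eq:taylor}
\Bigl|F(x+b)-F(x)-\nabla F(x)^\top b-\tfrac12b^\top\nabla^2F(x)b\Bigr|
\le\frac{C_h}6\|b\|^3\qquad(x,b\in\R^{pk}).
\end{equation}

Let $g_{ji}\sim N(0,I_p)$ be independent of one another and of the data. Replace the $z_{ji}$ in $S$ by the $g_{ji}$, one at a time; the final vector has the law of $G$. At step $(j,i)$, apply \eqref{eq:taylor} with $x$ equal to the sum of the contributions of all the other observations, and with $b$ equal to $z_{ji}/\sqrt{n_j}$ or $g_{ji}/\sqrt{n_j}$ in block $j$ and zero elsewhere. Both choices of $b$ are independent of $x$, and they have the same mean and covariance. The Taylor polynomials thus have equal expectations, and the step changes the expectation of $F$ by at most
\[
\frac{C_h}{6n_j^{3/2}}\bigl(\E\|z_{ji}\|^3+\E\|g_{ji}\|^3\bigr)\le\frac{C_hM^{3/4}}{n_j^{3/2}} .
\]
Here we used $\E\|z_{ji}\|^4\le M$ and $\E\|g_{ji}\|^4=p^2+2p\le3M$. The sum of these bounds over $i$ and $j$ is at most $kC_hM^{3/4}/\sqrt N=kC_h\eta$.
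\end{proof}

\end{document}
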